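\documentclass[preprint,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Distributed Load-Side Control without High Gain: Global Compensation of
Unknown Sinusoids in a Known Band at a Uniform Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies distributed frequency control of a lossless multi-area power
network with linear, or strongly monotone and Lipschitz, line flows. The imbalance
of each area consists of an unknown constant, an unknown number of unknown
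sinusoids, and a residual. The only prior information is a compact band of positive
frequencies containing the sinusoids and a bound on their total amplitude. We add to
a consensus controller a local internal model that averages all candidate signals
with exponential weights. The internal model is infinite-dimensional and time
varying. It measures only the local frequency, contains no network parameter, and
may work with data delayed by any fixed time. We first prove that, for every
nonnegative droop gain, every initial state of the network and every residual of
finite energy, the frequency is restored, the constant imbalance is allocated
optimally and the sinusoids are compensated. This removes the high-gain condition
and the restriction on initial states from the stability theorem of Wang, Mei, Liu,
Low and Yang. With $S$ sinusoids in total, counting at least one per area, the
compensation error is $O(S\log^2 t/\sqrt t)$, however close the frequencies are. We
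then bound the mean-square frequency deviation under persistent residuals. Finally,
we show that in the worst case over residuals of unit energy, no causal method
improves the rate by more than its logarithmic factor.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{Background}
The frequency of an interconnected grid stays nominal only while supply and demand
agree. Controllable loads can close a mismatch quickly, and distributed controllers
can share this work among them at minimal cost \citep{Zhao14,Mallada17}. Most
guarantees of this kind concern a step change of power. Wind and solar generation
produce a mismatch that keeps oscillating, and an operator rarely knows how many
modes it has or where they lie. Inertia and damping are also uncertain, and the
commands sent to loads arrive with a delay. In this paper we design a load-side
controller that learns the oscillation under these conditions, and we bound its
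error at every time.

\subsection{Related Work}
Earlier results can be grouped by what is known about the imbalance. In the first
group its form is known. Consensus-based integral control restores the frequency and
allocates a constant imbalance optimally \citep{Zhao15,Weitenberg18}.
\citet{Trip16} add an internal model of a known exosystem, and \citet{Cui23} adapt
the coefficients of known basis functions. These designs rest on passivity, so they
need no large gain.

In the second group the frequencies are unknown. The closest work is
\citet{Wang19}, which builds on \citet{WangHongJi16} and combines consensus control
with an adaptive internal model. Its main result (Theorem~3 of the arXiv version)
gives convergence to the optimal operating point under linear line flows and zero
residual. The initial state must lie in a bounded set, and the droop gain must
exceed a threshold that depends on this set and on the disturbance. The controller
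uses the number of sinusoids, the predicted imbalance, the tie-line flows and an
estimate of the damping. No rate is given. \citet{Kim20} restore the frequency
without economic allocation, using the number of sinusoids, a bound on their
frequencies, the local model, the tie-line flows and a gain condition.

For general plants, \citet{He26} obtain global convergence without persistent
excitation when the plant and an upper bound on the number of sinusoids are known.
\citet{Li26} treat an unknown number of sinusoids in a known band under Gaussian
noise, with a centralized controller for a known linear plant. Sliding-mode designs
\citep{Trip19} use no exosystem, but they rely on undelayed switching.

To our knowledge, no earlier result compensates an unknown number of unknown
sinusoids in an unknown network from delayed local frequency data, with an error
bound that is uniform over the frequencies.

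\subsection{Contribution}
We keep the control problem and the consensus loop of \citet{Wang19} and replace the
internal model. We assume that the sinusoids lie in a known band
$[a_-,a_+]\subset(0,\infty)$ and that their amplitudes in each area add up to at
most a known number $R$. The line flows are lossless, strongly monotone and
Lipschitz. The main contributions are the following.
\begin{itemize}
\item For residuals of finite energy, convergence holds from every initial state of
the network and for every droop gain, including zero (Theorem~\ref{thm:main}). The
controller uses no tie-line measurement, network parameter, prediction of the
imbalance or bound on the number of sinusoids. The internal model may have any fixed
latency, while the consensus loop is undelayed.
\item Let $q_j$ be the sinusoidal part of area $j$, $u_j$ its compensation, $w$ the
residual and $x(0)$ the initial deviation from equilibrium. Let $S$ be the total
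number of sinusoids, counting at least one per area. For $t\ge1$,
\[
\sum_j|u_j(t)-q_j(t)|\le C\Big(S\log(\ee+t)+|x(0)|^2+\int_0^t|w|^2\Big)
\frac{\log(\ee+t)}{\sqrt t}.
\]
The constant depends only on $R$, the band, the latency and a bound on the local
network parameters. It does not depend on the number of areas or on the separation
of the frequencies.
\item In the worst case over residuals of unit energy, the order $S/\sqrt t$ cannot
be improved for large $t$, even with full knowledge of the network
(Theorem~\ref{thm:lower}). For persistent residuals, the long-run mean-square bound
of plain droop control is retained (Theorem~\ref{thm:power}).
\end{itemize}
There is a price. Unlike the controller of \citet{Wang19}, ours is
infinite-dimensional and time varying, and we do not claim that it can be computed
efficiently. We prove convergence of the compensation signal, not of frequency
estimates. For a fixed signal without residual, parametric methods can converge
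faster.

Several tools are borrowed. Exponential weights come from online learning
\citep{CesaBianchi06}, and their link with passivity is studied by \citet{Mabrok16}
and \citet{Cheung21}. The volume argument in Lemma~\ref{lem:diss} is that of
\citet{Blum99}. Lemma~\ref{lem:point} follows the prior-mass method of Bayesian
statistics \citep{Ghosal00}. Inequality \eqref{eq:nik} is a known kind of
Nikolskii inequality for exponential sums \citep{Borwein06,Erdelyi17}. The step that
we add is a penalty comparing each candidate with the controller's own filtered
output. The network pays for this penalty out of its dissipation, and the penalty
turns an energy bound into a pointwise bound.

\subsection{Organization}
Section~2 describes the network and the imbalance. Section~3 constructs the
controller. Section~4 identifies the equilibrium and proves the main theorem.
Section~5 treats uncertain parameters and persistent residuals. Section~6 examines
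three cases analytically, including the lower bound. Section~7 concludes.

\section{Problem Formulation}

We write $|\cdot|$ for the Euclidean norm, $\|g\|_T:=(\int_0^T|g|^2\dd t)^{1/2}$,
and $\one$ for the vector of ones. A signal without its area index is the vector of
all its components.

\subsection{Model of Power Network}
The areas $N=\{1,\dots,n\}$ and the tie lines form a connected graph with an
arbitrary orientation. The communication graph on $N$ is undirected and connected.
Its Laplacian is $L$, and $N_{cj}$ is the set of neighbors of $j$ in it. Area $j$
obeys
\begin{subequations}\label{eq:plant}
\begin{align}
\dot\theta_j&=\omega_j,\\
M_j\dot\omega_j&=P_j^{in}-P_j^l-D_j\omega_j-p_j(\theta),\\
p_j(\theta)&=\sum_{k:j\to k}F_{jk}(\theta_j-\theta_k)
-\sum_{i:i\to j}F_{ij}(\theta_i-\theta_j).
\end{align}
\end{subequations}
Here $\theta_j$ is the angle, $\omega_j$ the frequency deviation, $P_j^{in}$ the
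uncontrollable injection and $P_j^l$ the controllable load. The inertia $M_j$ and
the damping $D_j$ are positive. Each line flow $F_{ij}$ is a $C^1$ function with
$0<b\le F_{ij}'\le B_{ij}$. The model of \citet{Wang19} is the case
$F_{ij}(z)=B_{ij}z$.

We have $p=\nabla U$ for $U(\theta):=\sum_{i\to j}\int_0^{\theta_i-\theta_j}F_{ij}$.
The Hessian of $U$ is a Laplacian with weights in $[b,B_{ij}]$. Hence $U$ is
strongly convex on $\one^\perp$, and $\one^Tp=0$.

\subsection{Model of Power Imbalance}
The injection is
\begin{equation}\label{eq:imb}
P_j^{in}(t)=\overline P_j+q_j(t)+w_j(t),\qquad
q_j(t)=\sum_{k=1}^{s_j}q_{jk}\sin(a_{jk}t+\phi_{jk}).
\end{equation}
The constant $\overline P_j$ is arbitrary and unknown. It comprises both the
prediction and the offset error of \citet{Wang19}. The residual $w_j$ is square
integrable on bounded intervals. The integer $s_j\ge1$ and all amplitudes,
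frequencies and phases are unknown. Amplitudes may vanish and frequencies may
coincide. We put $S:=\sum_js_j\ge n$ and make one assumption.
\begin{itemize}
\item[\textbf{A1}:] Numbers $R>0$ and $0<a_-<a_+$ are known such that
$\sum_k|q_{jk}|\le R$ and $a_{jk}\in[a_-,a_+]$ for all $j$ and $k$.
\end{itemize}

\subsection{Parametrization of Disturbance Model}
For $m\ge1$ define the convex body
\[
\Theta_m:=\Big\{(\alpha,a,\phi)\in\mathbb R^{3m}:\ \textstyle\sum_k|\alpha_k|\le R,\
a_k\in[a_-,a_+],\ \phi_k\in[0,2\pi]\Big\},
\]
and let $\Theta$ be the disjoint union of these sets. A point of $\Theta_m$ is called
a \emph{candidate}. We denote it by the signal
$f(t)=\sum_k\alpha_k\sin(a_kt+\phi_k)$, $t\in\mathbb R$, that it generates, and we
write $m(f):=m$. By A1, $q_j\in\Theta_{s_j}$. Let $\pi$ be the probability measure on
$\Theta$ that spreads mass $2^{-m}$ uniformly over $\Theta_m$.

We will use the band-pass filter $H(s)=s/(s+1)^2$. Its impulse response is
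$h(t)=(1-t)\ee^{-t}$, and $\int_0^\infty|h|=2/\ee<1$. Its steady-state response to a
candidate is
\[
f^H(t):=\int_0^\infty h(\tau)f(t-\tau)\dd\tau
=\sum_k\alpha_k\operatorname{Im}\big[H(\ii a_k)\ee^{\ii(a_kt+\phi_k)}\big].
\]
For real $a$ we have $|H(\ii a)|\le\frac12$ and $|H'(\ii a)|\le1$. In particular
$|f|\le R$ and $|f^H|\le R/2$ on $\mathbb R$.

\begin{lemma}\label{lem:sig}
Let $g=f_1-f_2$ with $f_1,f_2\in\Theta$, and let $m=m(f_1)+m(f_2)$. There is a
constant $C_0>0$, depending only on $R,a_-,a_+$, such that
\begin{align}
\|g\|_T^2&\le C_0\big(\|g^H\|_T^2+1\big)&&(T\ge0),\label{eq:inv}\\
g(t)^2&\le 4m\,\frac{\log(\ee+t)}{t}\big(\|g\|_t^2+2R^2\big)&&(t\ge1).\label{eq:nik}
\end{align}
\end{lemma}

\begin{proof}
Choose a Schwartz function $\psi$ whose Fourier transform is $1/H(\ii a)$ for
$a_-\le|a|\le a_+$. Then $g$ is the convolution of $\psi$ and $g^H$ on $\mathbb R$.
The part of $g^H$ on $[0,T]$ contributes a function of $L_2$ norm at most
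$\|g^H\|_T\int|\psi|$. At $t\in[0,T]$ the remaining part contributes at most
$R\int_{|\tau|\ge\min(t,T-t)}|\psi(\tau)|\dd\tau$, and the $L_2$ norm of this bound on
$[0,T]$ is bounded independently of $T$. This proves \eqref{eq:inv}.

Let $\sigma>0$. The function $\tau\mapsto g(t-\tau)\ee^{-\sigma\tau}$ lies in a
subspace of the complex space $L_2(0,\infty)$ spanned by at most $2m$ exponentials
$\ee^{(\ii a-\sigma)\tau}$ with real $a$. Differentiation maps this subspace to
itself, with eigenvalues of real part $-\sigma$. For an orthonormal basis $(e_k)$,
taking the trace gives
\[
\sum_k|e_k(0)|^2=-2\operatorname{Re}\sum_k\langle e_k',e_k\rangle\le4\sigma m .
\]
By the Cauchy--Schwarz inequality and $|g|\le2R$,
\[
g(t)^2\le4\sigma m\int_0^\infty g(t-\tau)^2\ee^{-2\sigma\tau}\dd\tau
\le4\sigma m\|g\|_t^2+8mR^2\ee^{-2\sigma t}.
\]
The choice $\sigma=\log(\ee+t)/t$ gives \eqref{eq:nik}.
\end{proof}

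Following \citet{Wang19}, we attach one task to each term of \eqref{eq:imb}.
\begin{itemize}
\item[\textbf{P1}:] Share $\sum_j\overline P_j$ among all areas at minimal cost.
\item[\textbf{P2}:] Compensate $q_j$ within area $j$.
\item[\textbf{P3}:] Limit the effect of $w_j$ on the frequency.
\end{itemize}

\section{Controller Design}

A standard consensus loop handles \textbf{P1}, and a new local internal model handles
\textbf{P2}. No further component is needed for \textbf{P3}.

\subsection{Controller for the Constant Part}
With cost coefficients $\beta_j>0$, the optimal load control problem is
\begin{equation}\label{eq:olc}
\min_{P^l}\ \sum_j\tfrac12\beta_j(P_j^l)^2\quad\text{subject to}\quad
\sum_jP_j^l=\sum_j\overline P_j .
\end{equation}
As in \citet{Trip16} and \citet{Wang19}, we use
\begin{subequations}\label{eq:base}
\begin{align}
P_j^l&=\mu_j/\beta_j+d_j\omega_j+u_j,\\
\dot\mu_j&=-\sum_{k\in N_{cj}}(\mu_j-\mu_k)+\omega_j/\beta_j .
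\end{align}
\end{subequations}
The droop gain $d_j\ge0$ is arbitrary. It remains to design $u_j$.

\subsection{Controller for the Varying Part}
Let $\Delta\ge0$ be the latency, put $t_\Delta:=\max(t-\Delta,0)$, and set
\begin{equation}\label{eq:kappa}
\kappa(t):=\big(\log(\ee+t)\big)^{-1/6}.
\end{equation}
Area $j$ keeps two filter states and a score $J_j(t,f)$ for each candidate $f$, all
initialized at zero:
\begin{subequations}\label{eq:im}
\begin{align}
\dot\eta_{j1}&=-\eta_{j1}+u_j,\qquad\dot\eta_{j2}=-\eta_{j2}+\eta_{j1},\qquad
y_j=\eta_{j1}-\eta_{j2},\\
\partial_tJ_j(t,f)&=\kappa(t)\,\omega_j(t)f(t)
-\kappa(t)^2\big(f^H(t)-y_j(t)\big)^2,\label{eq:score}\\
u_j(t)&=\E_{j,t_\Delta}[f(t)].\label{eq:out}
\end{align}
\end{subequations}
Here $\E_{j,\tau}$ is the weighted average over the candidates,
\[
\E_{j,\tau}[G]:=\frac1{Z_j(\tau)}\int_\Theta G(f)\,\ee^{J_j(\tau,f)}\pi(\mathrm df),
\qquad Z_j(\tau):=\int_\Theta\ee^{J_j(\tau,f)}\pi(\mathrm df).
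\]
The signal $y_j$ is the response of $H$ to $u_j$. Whatever the network does,
\begin{equation}\label{eq:hard}
|u_j|\le R,\qquad|y_j|\le R .
\end{equation}

\begin{remark}[Role of the two terms]
The first term of \eqref{eq:score} rewards candidates that consume power when the
frequency is high. The second term penalizes candidates that disagree with the
compensation already applied. The filter $H$ makes $q_j^H-y_j$ depend only on
quantities that the network dissipates, and on $w_j$. The second term has weight
$\kappa^2$ while the first has weight $\kappa$. As $\kappa$ decreases, any positive
damping therefore comes to dominate the cost of the penalty and of the latency.
\end{remark}

\subsection{Closed-loop Dynamics}
Let $M$, $\beta$ and $K$ be the diagonal matrices with entries $M_j$, $\beta_j$ and
$K_j:=D_j+d_j$. Define
\[
\delta:=q+w-u,\qquad r:=p(\theta)+\beta^{-1}\mu-\overline P .
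\]
Then \eqref{eq:plant} and \eqref{eq:base} become
\begin{equation}\label{eq:cl}
\dot\theta=\omega,\qquad M\dot\omega=-K\omega-r+\delta,\qquad
\dot\mu=-L\mu+\beta^{-1}\omega .
\end{equation}
Regard $J_j(t,\cdot)$ as a bounded measurable function on $\Theta$, with the supremum
norm. The average in \eqref{eq:out} is $2R$-Lipschitz in this function, and all
signals $f$ and $f^H$ are $Ra_+$-Lipschitz in time. Picard iteration therefore gives
a unique local solution of \eqref{eq:im}, \eqref{eq:cl}. By \eqref{eq:hard} and the
Lipschitz continuity of $p$, no state escapes in finite time. The solution thus
exists on $[0,\infty)$.

\section{Equilibrium Point and Stability}

\subsection{Equilibrium Point}
\begin{definition}
An \emph{equilibrium} is a solution of \eqref{eq:cl} with $\delta=0$ along which
$\omega$, $\mu$ and all angle differences are constant.
\end{definition}

The following fact is standard. We include it to fix the notation.

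\begin{theorem}\label{thm:eq}
There is exactly one equilibrium $(\theta^*,\omega^*,\mu^*)$, up to a common shift
of the angles. It has $\omega^*=0$, and $P^{l*}:=\beta^{-1}\mu^*$ solves
\eqref{eq:olc}.
\end{theorem}

\begin{proof}
Constant angle differences give $\omega^*=\omega_0\one$. Adding the equations for
$\mu$ gives $\omega_0\sum_j\beta_j^{-1}=0$. Hence $\omega^*=0$ and
$\mu^*=\mu_0\one$. The swing equation reduces to $r=0$, and $\one^Tr=0$ gives
$\mu_0=\sum_j\overline P_j/\sum_j\beta_j^{-1}$. Thus $P^{l*}$ is feasible and has
equal marginal costs, so it is optimal. The remaining equation
$p(\theta^*)=\overline P-P^{l*}$ has exactly one solution in $\one^\perp$, namely
the minimizer there of the strongly convex function
$U(\theta)-\theta^T(\overline P-P^{l*})$.
\end{proof}

We take $\theta^*\in\one^\perp$ and measure the deviation from equilibrium by
\[
x:=(\tilde\theta,\omega,\tilde\mu),\qquad
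\tilde\theta:=\theta-\tfrac1n\one\one^T\theta-\theta^*,\qquad
\tilde\mu:=\mu-\mu^* .
\]
Then $r=p(\theta)-p(\theta^*)+\beta^{-1}\tilde\mu$.

\subsection{Global Convergence}
Assume A1 throughout. Let $\Lambda$ be a common upper bound, over all areas, for
$M_j$, $K_j$, $1/K_j$, $1/\beta_j$, $|N_{cj}|$ and the sum of the constants $B_{ij}$
over the lines incident to an area. The controller does not know $\Lambda$.

The letter $C$ denotes positive constants that depend only on
$\Lambda,R,a_-,a_+,\Delta$. The letter $c$ denotes positive constants that may also
depend on the whole network and on the gains in \eqref{eq:base}. Both may change from
line to line. Neither depends on $\overline P$, $q$, $w$, the initial state or time.
The four lemmas below hold for every nonincreasing $C^1$ function
$\kappa:[0,\infty)\to(0,1]$, with constants independent of $\kappa$.

We begin with the network. Its storage function and dissipation rate are
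\[
V:=\tfrac12\omega^TM\omega+\tfrac12|\tilde\mu|^2
+U(\theta)-U(\theta^*)-p(\theta^*)^T\tilde\theta\ \ge0,\qquad
Q:=\omega^TK\omega+\tilde\mu^TL\tilde\mu .
\]

\begin{lemma}\label{lem:net}
Along every solution,
\begin{gather}
\dot V=-Q+\omega^T\delta,\qquad V+|r|^2\le C|x|^2,\qquad
|\omega|^2+|\dot r|^2\le CQ,\label{eq:pass}\\
\int_0^TQ\dd t\le C\big(|x(0)|^2+nT+\|w\|_T^2\big).\label{eq:crude}
\end{gather}
Moreover, with constants $c,\sigma>0$ that do not depend on $R,a_-,a_+,\Delta$,
\begin{equation}\label{eq:iss}
|x(t)|^2\le c\,\ee^{-\sigma t}|x(0)|^2
+c\int_0^t\ee^{-\sigma(t-\tau)}|\delta(\tau)|^2\dd\tau .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $V$ along \eqref{eq:cl} gives
\[
\dot V=\omega^T(-K\omega-r+\delta)+\tilde\mu^T(-L\tilde\mu+\beta^{-1}\omega)
+\omega^T\big(p(\theta)-p(\theta^*)\big)=-Q+\omega^T\delta .
\]
The matrices $\nabla^2U$ and $L$ have norm at most $2\Lambda$. This gives the bound
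on $V+|r|^2$. It also gives $|L\tilde\mu|^2\le2\Lambda Q$. Since
$|\omega|^2\le\Lambda Q$ and
$\dot r=\nabla^2U\,\omega+\beta^{-1}(\beta^{-1}\omega-L\tilde\mu)$, the last bound in
\eqref{eq:pass} follows. Next,
$\dot V\le-\frac12Q+\frac\Lambda2|\delta|^2$ and $|\delta|\le2R\sqrt n+|w|$.
Integration yields \eqref{eq:crude}.

For \eqref{eq:iss} we add a cross term to $V$, as in \citet{Weitenberg18}. Since the
communication graph is connected, the component of $\tilde\mu$ in $\one^\perp$ has
squared norm at most $cQ$. The identity $\one^Tr=\one^T\beta^{-1}\tilde\mu$ then
gives $|\tilde\mu|^2\le c(Q+|r|^2)$. Strong convexity gives
$|\tilde\theta|\le c|p(\theta)-p(\theta^*)|\le c(|r|+|\tilde\mu|)$. Hence
$|x|^2\le c(Q+|r|^2)$. Also,
\[
\frac{\mathrm d}{\mathrm dt}(\omega^TMr)=r^T(-K\omega-r+\delta)+\omega^TM\dot r
\le-\tfrac12|r|^2+cQ+|\delta|^2 .
\]
For small $\varepsilon>0$, the function $W:=V+\varepsilon\omega^TMr$ lies between two
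positive multiples of $|x|^2$ and satisfies
$\dot W\le-\frac14Q-\frac\varepsilon2|r|^2+c|\delta|^2\le-\sigma W+c|\delta|^2$ for
some $\sigma>0$. This proves \eqref{eq:iss}.
\end{proof}

The internal model of area $j$ will be estimated in terms of
\[
\rho_j:=q_j^H-y_j,\qquad
\Gamma_j(T):=s_j\log(\ee+T)+\|\kappa\omega_j\|_T^2+\|\kappa\rho_j\|_T^2 .
\]
The function $\Gamma_j$ is nondecreasing, and $\Gamma_j\ge s_j\ge1$. The next lemma
bounds it by the dissipation, with weight $\kappa^2$.

\begin{lemma}\label{lem:filter}
For all $T\ge0$,
\[
\sum_j\Gamma_j(T)\le C\Big(S\log(\ee+T)+|x(0)|^2
+\int_0^T\kappa^2\big(Q+|w|^2\big)\dd t\Big).
\]
\end{lemma}

\begin{proof}
Let $*$ denote convolution over $[0,t]$. By \eqref{eq:cl},
$q_j-u_j=M_j\dot\omega_j+K_j\omega_j+r_j-w_j$. Since $y_j=h*u_j$,
\[
\rho_j(t)=\big(h*(M_j\dot\omega_j+K_j\omega_j+r_j-w_j)\big)(t)
+\int_t^\infty h(\tau)q_j(t-\tau)\dd\tau .
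\]
Put $h_1(t):=t\ee^{-t}$, so that $\dot h_1=h$ and $h_1(0)=0$. Integration by parts
gives
\[
h*\dot\omega_j=\omega_j-\omega_j(0)h+\dot h*\omega_j,\qquad
h*r_j=r_j(0)h_1+h_1*\dot r_j .
\]
The kernels $h$, $\dot h$ and $h_1$ are bounded in modulus by $C\ee^{-t/2}$.
Therefore
\[
|\rho_j(t)|\le C|\omega_j(t)|+C\ee^{-t/2}\big(1+|\omega_j(0)|+|r_j(0)|\big)
+C\int_0^t\ee^{-(t-\tau)/2}\big(|\omega_j|+|\dot r_j|+|w_j|\big)\dd\tau .
\]
Multiply by $\kappa(t)$ and use $\kappa(t)\le\kappa(\tau)\le1$ for $\tau\le t$.
Young's convolution inequality gives
\[
\|\kappa\rho_j\|_T^2\le C\big(1+\omega_j(0)^2+r_j(0)^2+\|\kappa\omega_j\|_T^2
+\|\kappa\dot r_j\|_T^2+\|\kappa w_j\|_T^2\big).
\]
Sum over $j$ and apply \eqref{eq:pass} and $n\le S$.
\end{proof}

We now show that the internal model is passive relative to the unknown signal $q_j$,
up to the shortage $C\Gamma_j$.

\begin{lemma}\label{lem:diss}
For all $j$ and $T\ge0$,
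\begin{align}
\log Z_j(T)&\ge J_j(T,q_j)-C\Gamma_j(T),\label{eq:mass}\\
\int_0^T\kappa\,\omega_j(q_j-u_j)\dd t&\le C\Gamma_j(T).\label{eq:diss}
\end{align}
\end{lemma}

\begin{proof}
We omit the index $j$, except in $\Gamma_j=\Gamma_j(T)$. For a candidate $f$, put
$g:=f-q$. Since $f^H-y=g^H+\rho$,
\begin{equation}\label{eq:diff}
J(T,f)-J(T,q)=\int_0^T\big[\kappa\omega g-\kappa^2(g^H)^2-2\kappa^2g^H\rho\big]\dd t .
\end{equation}

\emph{Step 1: candidates near $q$.}
Let $\varepsilon:=[(1+R(9+a_+))(1+T)^2]^{-1}$, and shrink $\Theta_s$ by the factor
$\varepsilon$ toward the parameter vector of $q$. By convexity the resulting set lies
in $\Theta_s$, and its $\pi$-measure is $2^{-s}\varepsilon^{3s}$. On this set the
amplitudes differ from those of $q$ by at most $2\varepsilon R$ in total. Each
frequency differs by at most $\varepsilon a_+$, and each phase by at most
$7\varepsilon$. Hence, on $[0,T]$,
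\[
|g|,\ |g^H|\ \le\ \varepsilon R\big(9+a_+(1+T)\big)\le\frac1{1+T}.
\]
The integrand in \eqref{eq:diff} is at least
$-\frac12\kappa^2\omega^2-\kappa^2\rho^2-\frac12g^2-2(g^H)^2$. So
$J(T,f)-J(T,q)\ge-\Gamma_j-1$ on this set. Since
$\log(2^s\varepsilon^{-3s})\le Cs\log(\ee+T)$, we obtain \eqref{eq:mass}.

\emph{Step 2: the undelayed output.}
Put $\bar u(t):=\E_t[f(t)]$ and $v(t):=\big(\E_t[(f^H(t)-y(t))^2]\big)^{1/2}$. Then
$v\le2R$. By \eqref{eq:score},
$\frac{\mathrm d}{\mathrm dt}\log Z=\kappa\omega\bar u-\kappa^2v^2$, and $Z(0)=1$.
Also $J(T,q)=\int_0^T\kappa\omega q\dd t-\|\kappa\rho\|_T^2$. Thus \eqref{eq:mass}
gives
\begin{equation}\label{eq:undelayed}
\int_0^T\kappa\omega(q-\bar u)\dd t\le C\Gamma_j-\|\kappa v\|_T^2 .
\end{equation}

\emph{Step 3: the latency.} For fixed $t$,
\[
\frac{\mathrm d}{\mathrm d\tau}\E_\tau[f(t)]
=\E_\tau\Big[\big(f(t)-\E_\tau[f(t)]\big)\,\partial_\tau J(\tau,f)\Big].
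\]
Its modulus is at most $2R(R\kappa|\omega|+\kappa^2v^2)\le4R^2\kappa(|\omega|+v)$,
evaluated at $\tau$. Integrating over $\tau\in[t_\Delta,t]$ bounds
$|\bar u(t)-u(t)|$, and Young's convolution inequality gives
\[
\|\bar u-u\|_T\le4R^2\Delta\big(\|\kappa\omega\|_T+\|\kappa v\|_T\big).
\]
Consequently
\[
\int_0^T\kappa\omega(\bar u-u)\dd t\le\|\kappa\omega\|_T\|\bar u-u\|_T
\le C\|\kappa\omega\|_T^2+\|\kappa v\|_T^2 .
\]
Adding this to \eqref{eq:undelayed} proves \eqref{eq:diss}.
\end{proof}

An energy bound that grows with $\log T$ does not by itself exclude rare bursts of
error. The next lemma excludes them.

\begin{lemma}\label{lem:point}
For all $j$ and $t\ge1$,
\[
|u_j(t)-q_j(t)|\le\frac{C\,\Gamma_j(t)}{\kappa(t)^3}\sqrt{\frac{\log(\ee+t)}t}.
\]
\end{lemma}

\begin{proof}
Omit the index $j$ as before. Put $T:=t_\Delta$, $k:=\kappa(t)$,
$\Gamma_j:=\Gamma_j(t)$ and $g:=f-q$. On $[0,T]$ we have $\kappa\ge k$. Let
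$\gamma:=1/(4C_0)$. By \eqref{eq:diff} and \eqref{eq:inv}, every candidate satisfies
\begin{align*}
J(T,f)-J(T,q)
&\le\|\kappa\omega\|_T\|g\|_T-\tfrac12k^2\|g^H\|_T^2+2\|\kappa\rho\|_T^2\\
&\le\|\kappa\omega\|_T\|g\|_T-2\gamma k^2\|g\|_T^2+\tfrac12+2\|\kappa\rho\|_T^2\\
&\le-\gamma k^2\|g\|_T^2+C\Gamma_j/k^2 .
\end{align*}
Together with \eqref{eq:mass}, this gives
$\ee^{J(T,f)}/Z(T)\le\exp(-\gamma k^2\|g\|_T^2+C\Gamma_j/k^2)$. Hence
\[
\E_T\Big[\exp\big(\gamma k^2\|g\|_T^2+\tfrac12m(f)\big)\Big]
\le\ee^{C\Gamma_j/k^2}\sum_{m\ge1}\Big(\frac{\sqrt\ee}2\Big)^m .
\]
The series converges and $\Gamma_j/k^2\ge1$. Jensen's inequality therefore yields
\begin{equation}\label{eq:conc}
\E_T[m(f)]\le C\Gamma_j/k^2,\qquad\E_T\big[\|g\|_T^2\big]\le C\Gamma_j/k^4 .
\end{equation}
We have $u(t)-q(t)=\E_T[g(t)]$ and $\|g\|_t^2\le\|g\|_T^2+4R^2\Delta$. By
\eqref{eq:nik} and the Cauchy--Schwarz inequality,
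\[
|u(t)-q(t)|^2\le4\,\frac{\log(\ee+t)}t\;\E_T[m(f)+s]\;
\E_T\big[\|g\|_T^2+4R^2\Delta+2R^2\big].
\]
Inserting \eqref{eq:conc} and using $1\le s\le\Gamma_j$ completes the proof.
\end{proof}

We can now state the main result. Define
\[
\Gamma(t):=S\log(\ee+t)+|x(0)|^2+\|w\|_t^2 .
\]

\begin{theorem}\label{thm:main}
Assume A1. Apply the controller \eqref{eq:base}--\eqref{eq:im} to the network
\eqref{eq:plant}, with any gains $d_j\ge0$ and any latency $\Delta\ge0$. For every
initial state $(\theta(0),\omega(0),\mu(0))$, the following assertions hold.
\begin{enumerate}
\item For all $t\ge1$,
\begin{equation}\label{eq:rate}
\sum_j|u_j(t)-q_j(t)|\le C\,\Gamma(t)\,\frac{\log(\ee+t)}{\sqrt t},\qquad
\|\omega\|_t^2\le C\,\Gamma(t)\big(\log(\ee+t)\big)^{1/6},
\end{equation}
where $C$ depends only on $\Lambda,R,a_-,a_+,\Delta$.
\item If $\int_0^\infty|w|^2\dd t<\infty$, then $x(t)\to0$. In particular
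$\omega(t)\to0$, and $P^l(t)-q(t)$ converges to the solution $P^{l*}$ of
\eqref{eq:olc}.
\item If $w=0$, then for all $t\ge1$,
\[
|x(t)|+|P^l(t)-q(t)-P^{l*}|\le c\,\Gamma(t)\log(\ee+t)/\sqrt t .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $V\ge0$, $\dot\kappa\le0$ and $\kappa\le1$, integration by parts gives
$-\int_0^T\kappa\dot V\dd t\le V(0)$. Multiplying the identity in \eqref{eq:pass} by
$\kappa$ and integrating, we get
\[
\int_0^T\kappa Q\dd t\le V(0)+\int_0^T\kappa\,\omega^T(q-u)\dd t
+\int_0^T\kappa\,\omega^Tw\dd t .
\]
Use $\omega^Tw\le\frac12Q+\frac12w^TK^{-1}w$, then \eqref{eq:diss} and
Lemma~\ref{lem:filter}. For a constant $C_1$ of the same kind as $C$, independent of
$\kappa$, we obtain
\begin{equation}\label{eq:energy}
\int_0^T\kappa Q\dd t\le\int_0^T\kappa\,w^TK^{-1}w\dd t
+C_1\Big(S\log(\ee+T)+|x(0)|^2+\int_0^T\kappa^2\big(Q+|w|^2\big)\dd t\Big).
\end{equation}
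Let $T_0\ge0$ be the first time at which $C_1\kappa(T_0)\le\frac12$. By
\eqref{eq:kappa} it is finite and depends only on $C_1$. Then \eqref{eq:crude} and
$n\le S$ give
\[
C_1\int_0^T\kappa^2Q\dd t\le C_1\int_0^{\min(T,T_0)}Q\dd t
+\frac12\int_0^T\kappa Q\dd t\le C\Gamma(T)+\frac12\int_0^T\kappa Q\dd t .
\]
Substituting into \eqref{eq:energy}, and then applying Lemma~\ref{lem:filter} again,
we find
\[
\int_0^T\kappa Q\dd t\le C\Gamma(T),\qquad\sum_j\Gamma_j(T)\le C\Gamma(T).
\]
The first bound and $|\omega|^2\le\Lambda Q$ give
$\|\omega\|_t^2\le C\Gamma(t)/\kappa(t)$. The second bound and Lemma~\ref{lem:point}
give
\[
\sum_j|u_j(t)-q_j(t)|\le\frac{C\,\Gamma(t)}{\kappa(t)^3}\sqrt{\frac{\log(\ee+t)}t}.
\]
With \eqref{eq:kappa}, this is the first assertion.

If $w$ has finite energy, then $\Gamma(t)=O(\log t)$, so $u-q\to0$. Now
$|\delta|^2\le2|u-q|^2+2|w|^2$ is dominated by the sum of a bounded function tending
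to zero and an integrable function. Hence the right-hand side of \eqref{eq:iss} tends
to zero. The second assertion follows from
\begin{equation}\label{eq:load}
P^l-q-P^{l*}=\beta^{-1}\tilde\mu+\operatorname{diag}(d_j)\,\omega+(u-q).
\end{equation}

Finally let $w=0$, and split the integral in \eqref{eq:iss} at $\max(1,t/2)$. Use
$|\delta|^2\le4nR^2$ on the first part and \eqref{eq:rate} on the second. This gives
\[
|x(t)|^2\le c\,\ee^{-\sigma t/2}\big(1+|x(0)|^2\big)
+c\,\Gamma(t)^2\log^2(\ee+t)/t .
\]
Since $1+|x(0)|^2\le\Gamma(t)\le\Gamma(t)^2$, the second term absorbs the first. The
third assertion follows from \eqref{eq:load} and \eqref{eq:rate}.
\end{proof}

Theorem~\ref{thm:main} solves \textbf{P1} and \textbf{P2}. In \citet{Wang19} the
offset error of the prediction is compensated locally. Here it belongs to
$\overline P$ and is allocated economically as well.

\section{Robustness Analysis}

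\subsection{Robustness Against Uncertain Parameters}
The controller contains none of $M_j$, $D_j$ and $F_{ij}$, so errors in these
quantities require no separate analysis. The constant in \eqref{eq:rate} needs no
lower bound on the inertia either. However, the constant given by the proof is very
large, because $T_0$ grows like $\exp((2C_1)^6)$. Knowledge of $\Lambda$ removes this
waiting time. The damping may also vary.

\begin{corollary}\label{cor:par}
Assume A1.
\begin{enumerate}
\item Theorem~\ref{thm:main} remains true if the $D_j$ are measurable functions of
time with $1/\Lambda\le D_j(t)+d_j\le\Lambda$.
\item If \eqref{eq:kappa} is replaced by a constant
$\kappa\in(0,\min\{1,1/(2C_1)\}]$, then for $t\ge1$,
\[
\sum_j|u_j(t)-q_j(t)|\le C\kappa^{-3}\Gamma(t)\sqrt{\log(\ee+t)/t},\qquad
\|\omega\|_t^2\le C\kappa^{-1}\Gamma(t).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The equilibrium and the functions $V$ and $W$ do not involve $K$. The proofs never
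differentiate $K$ and use only its bounds. This gives the first assertion. The second
is the first part of the proof of Theorem~\ref{thm:main} with $T_0=0$.
\end{proof}

\subsection{Robustness Against Persistent Disturbances}
When $q=u=0$, identity \eqref{eq:pass} bounds the long-run mean of $\omega^TK\omega$
by that of $w^TK^{-1}w$. The same bound holds when the unknown sinusoids and the
internal model are both present.

\begin{theorem}\label{thm:power}
In the setting of Theorem~\ref{thm:main}, suppose that $\|w\|_T^2=O(T)$ as
$T\to\infty$. Then
\[
\limsup_{T\to\infty}\frac1T\int_0^T\sum_j(D_j+d_j)\,\omega_j^2\dd t\le
\limsup_{T\to\infty}\frac1T\int_0^T\sum_j\frac{w_j^2}{D_j+d_j}\dd t .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:crude}, $\int_0^T(Q+|w|^2)\dd t=O(T)$. Fix $\nu\in(0,1)$ and split the
integrals on the right of \eqref{eq:energy} at $T^\nu$. Since $\kappa$ is
nonincreasing,
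\[
\kappa(T)\int_0^TQ\dd t\le\kappa(T^\nu)\int_0^Tw^TK^{-1}w\dd t
+O\big(T^\nu+\kappa(T^\nu)^2\,T\big).
\]
Divide by $T\kappa(T)$. As $T\to\infty$ we have
$\kappa(T^\nu)/\kappa(T)\to\nu^{-1/6}$ and $\kappa(T^\nu)\to0$, so the last term
vanishes. It remains to use $\omega^TK\omega\le Q$ and let $\nu\to1$.
\end{proof}

Thus the root-mean-square gain from $w$ to $\omega$ is at most
$1/\min_j(D_j+d_j)$, from every initial state. This solves \textbf{P3}.

\section{Case Studies}

The following cases are treated analytically. No simulations are reported.

\subsection{Infinitely Many Sinusoids}
Because \eqref{eq:rate} is uniform in $q$, it can be applied with a different
truncation of the signal at each time.

\begin{corollary}\label{cor:inf}
Let each $q_j$ in \eqref{eq:imb} be an infinite series satisfying A1, with
$\sum_{k>s}|q_{jk}|=O(s^{-\chi})$ for some $\chi>\frac12$. Let $w$ have finite
energy. Then the controller \eqref{eq:base}--\eqref{eq:im} achieves
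\[
|u(t)-q(t)|=O\big(t^{-\frac{2\chi-1}{4\chi+2}}\log^2t\big),\qquad x(t)\to0,\qquad
P^l(t)-q(t)\to P^{l*}.
\]
\end{corollary}

\begin{proof}
The trajectory depends on $q$ and $w$ only through $q+w$. Given $t$, keep the first
$s=\lceil t^{1/(2\chi+1)}\rceil$ terms of each series and move the tail into $w$.
Then $\Gamma(t)=O(s\log t+ts^{-2\chi})=O(t^{1/(2\chi+1)}\log t)$. Inequality
\eqref{eq:rate} gives the stated order for the distance from $u(t)$ to the truncated
signal. The tail is $O(t^{-\chi/(2\chi+1)})$, which is smaller. The two limits follow
from \eqref{eq:iss} and \eqref{eq:load}.
\end{proof}

\subsection{Sinusoidal Line Flows}
The flows $F_{ij}(z)=B_{ij}\sin z$ are not monotone, and for them we obtain only a
local result. Suppose that the network has an equilibrium whose line angle
differences lie in $(-\bar\theta,\bar\theta)$, where $\bar\theta$ is less than a
right angle. Continue each $F_{ij}$ along its tangent lines outside this interval. The
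modified network satisfies our hypotheses and has the same equilibrium. By
\eqref{eq:iss} and $|\delta|\le2R\sqrt n+|w|$, its line angle differences stay in the
interval if $R$, $|x(0)|$ and $\sup_t|w(t)|$ are small enough. Its trajectory is then
a trajectory of the original network, and Theorem~\ref{thm:main} applies.

\subsection{Comparison with Arbitrary Causal Methods}
We compare \eqref{eq:rate} with any method that estimates $q_1(T)$ from the network
model, the initial state, the numbers $s_j$ and the exact record of $P^{in}$ on
$[0,T]$. This includes the output of every deterministic causal internal model,
centralized or not.

\begin{theorem}\label{thm:lower}
For every $m\ge1$ there is a time $T_m$, depending also on $R,a_-,a_+$, with the
following property. For every $T\ge T_m$ and every such estimate $\hat q_1(T)$, some
imbalance satisfying A1, with $s_1=m$, $s_j=1$ for $j\ne1$ and
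$\int_0^\infty|w|^2\dd t\le1$, gives
\[
|\hat q_1(T)-q_1(T)|\ge\frac m{4\sqrt T}.
\]
\end{theorem}

\begin{proof}
Let $\mathcal L_k$ be the Legendre polynomials on $[0,1]$, normalized by
$\mathcal L_k(1)=1$, so that $\int_0^1\mathcal L_k^2=1/(2k+1)$. The polynomial
$G:=\sum_{k=0}^{m-1}(2k+1)\mathcal L_k$ has $G(1)=m^2$ and $\int_0^1G^2=m^2$. Put
\[
G_\varepsilon(z):=G\Big(\frac{\ee^{\ii\varepsilon z}-1}{\ii\varepsilon}\Big).
\]
This is a linear combination of $\ee^{\ii k\varepsilon z}$, $0\le k<m$, and it tends
to $G$ uniformly on $[0,1]$ as $\varepsilon\to0$. Fix $\varepsilon>0$ such that
$\operatorname{Re}G_\varepsilon(1)\ge m^2/2$ and $\int_0^1|G_\varepsilon|^2\le4m^2$.
Define
\[
g(t):=\frac1{2m\sqrt T}\operatorname{Re}\big[G_\varepsilon(t/T)\,\ee^{\ii a_-(t-T)}\big].
\]
It is a sum of $m$ sinusoids with frequencies $a_-+k\varepsilon/T$ and total
amplitude $O(T^{-1/2})$. Hence $\pm g\in\Theta_m$ for large $T$. Moreover
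$\|g\|_T\le1$ and $g(T)\ge m/(4\sqrt T)$.

Consider the two imbalances with $q_1=\pm g$, where $w_1=\mp g$ on $[0,T]$ and
$w_1=0$ afterwards, and all other terms vanish. They have the same $P^{in}$ on
$[0,T]$, so they produce the same estimate. For at least one of them the error is at
least $g(T)$.
\end{proof}

For these imbalances with $m\ge n$ we have $S\le2m$. If $x(0)=0$, then
\eqref{eq:rate} bounds the error of our controller by $Cm\log^2(\ee+T)/\sqrt T$. Its
dependence on time and on the number of sinusoids is therefore optimal up to a factor
$\log^2T$. The lower bound uses the residual, and it says nothing about the case
$w=0$.

\section{Conclusion}
We have studied load-side frequency control of a lossless network with strongly
monotone Lipschitz line flows. The imbalance contains an unknown number of sinusoids
in a known band, with a known bound on their total amplitude. One controller, which
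uses no network parameter and needs no gain condition, achieves the following from
every initial state of the network.
\begin{enumerate}
\item \textbf{Constant part:} it is allocated optimally, and the frequency is
restored, whenever the residual has finite energy.
\item \textbf{Sinusoidal part:} under the same condition it is compensated from
delayed local frequency data, with error $O(S\log^2t/\sqrt t)$. For residuals of unit
energy this is optimal in the worst case, up to the logarithmic factor.
\item \textbf{Residual:} its long-run mean-square effect on the frequency obeys the
bound of plain droop control.
\end{enumerate}
It remains open whether the logarithmic gap can be closed, and whether the weighted
average can be computed efficiently with the same guarantee. A result for sinusoidal
line flows beyond a neighborhood of the equilibrium is also open.

\end{document}
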